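# The maximum k-club problem in planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum $k$-club problem (MkCP) when $k$ is part of the input. We prove that it is NP-hard to approximate within any factor below $4/3$ on planar graphs, and NP-hard on trees with nine additional edges. We then analyze the branching algorithm of Bourjolly, Laporte and Pesant, with a branch stopped as soon as its graph has diameter at most $(1+\varepsilon)k$. For fixed $\varepsilon>0$, this algorithm runs in polynomial time on every class of graphs excluding a fixed minor, even with arbitrary positive edge lengths. It returns a $(1+\varepsilon)k$-club at least as large as every $k$-club. Unless P = NP, no other class closed under topological minors admits such an algorithm for every $\varepsilon$.

## 1. Introduction

This article examines the maximum $k$-club problem (MkCP) in sparse networks when $k$ is allowed to be large. Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices. Edges have length 1, except in Sections 3 and 4, where any positive rational lengths are allowed. For $U\subseteq V$ and $u,v\in U$, let $d_U(u,v)$ be the length of a shortest chain from $u$ to $v$ with all its vertices in $U$, or $\infty$ if there is none. The largest of these values is the *diameter* of $U$. A set of diameter at most $k$ is a *$k$-club* [24]. The MkCP asks for a $k$-club of the largest possible size, denoted by $\omega_k(G)$.

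If distances are measured in the whole of $G$, one obtains the weaker notion of a *$k$-clique*. The largest size $\sigma_k(G)$ of a $k$-clique is the stability number of the graph that joins vertices more than $k$ apart. Since $\omega_k(G)\le\sigma_k(G)$, we call it the *stable set bound*.

Bourjolly, Laporte and Pesant [6] proved that the MkCP is NP-hard. They solved it by combining this bound with a branching rule derived from their DROP heuristic [5]. On their random instances, the computing time depended on the density and did not seem to grow with $k$. Later work gave a worst-case bound of $O(1.62^n)$ [9], hardness of approximation within a polynomial factor [4], and results on special classes [19,20]. For fixed $k$, the problem is polynomial on graphs of bounded treewidth [25], and hence on planar graphs, whose balls of bounded radius have bounded treewidth [14]. These arguments do not apply when $k$ grows with $n$, as it may in a road or sensor network. For that case we know of no earlier hardness result on either class.

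We obtain three results for unrestricted $k$.

1. The MkCP is NP-hard to approximate within any factor below $4/3$ on planar graphs. It is NP-hard on trees with nine additional edges, and hence on graphs of bounded treewidth (Propositions 1 and 2).
2. For fixed $h$ and $\varepsilon>0$, all $k$-clubs of a graph with no $K_h$ minor are contained in polynomially many $(1+\varepsilon)k$-clubs. The branching rule of [6] lists such a family in polynomial time (Proposition 4). This is our main result. The elementary solution, a ball of radius $k$ around each vertex, only guarantees diameter $2k$.
3. Unless P = NP, a class closed under topological minors admits the resulting approximation scheme if and only if it excludes a minor. These are also exactly the classes of this kind on which the stable set bound is within a constant factor of the optimum (Proposition 6).

The work closest to the second result concerns the $\varepsilon$-scatter dimension of a metric [1]. This is the length of a longest sequence of distant pairs in which the first point of each pair is close to the second points of all later pairs. Bounding a search by the length of such sequences is an idea found in [1,15]. Bourneuf and Pilipczuk [7] bounded the scatter dimension of minor-free graphs, and Filtser et al. [16] did so, at large scales, for graphs excluding a fat minor. These theorems concern one fixed metric and would suffice for $k$-cliques, whose Euclidean counterpart is discussed in [2]. In a search for $k$-clubs the metric changes as vertices are deleted, and a pair that is distant in the current graph may be close in $G$. Lemma 5 bounds the sequences in this setting by a direct argument.

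Section 2 contains the hardness proofs. The algorithm is stated in Section 3 and analyzed in Section 4, independently of Section 2. The stable set bound is treated in Section 5.

## 2. Complexity analysis

### 2.1. Planar graphs

We reduce from the following problem. Two sets $I$ and $J$ of equal size are each partitioned into $m$ nonempty *groups*, and some pairs of $I\times J$ are declared to be *conflicts*. A *selection* consists of subsets $I'\subseteq I$ and $J'\subseteq J$ such that $I'\times J'$ contains no conflict. The next lemma is a standard product argument.

**Lemma 1.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish between the following cases: some selection meets all $2m$ groups; in every selection, $I'$ or $J'$ meets at most $\delta m$ groups.*

**Proof.** By the PCP theorem [3], there is a $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Fix $t$ with $(1-\gamma/2)^t\le\delta$. In each of $I$ and $J$, create one group for every $t$-tuple of clauses. Its elements are the assignments to the variables of the tuple that satisfy its $t$ clauses. We may assume that no group is empty, as the formula is otherwise unsatisfiable. Two elements are in conflict if they disagree on a variable.

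A satisfying assignment gives a selection meeting all groups. Conversely, suppose that $I'$ and $J'$ each meet more than $\delta m$ groups. On each side, the corresponding tuples involve more than a fraction $1-\gamma/2$ of the clauses. Hence more than a fraction $1-\gamma$ of the clauses occur on both sides. A variable occurring on both sides receives the same value from all selected elements that assign it. These values satisfy every clause occurring on both sides. □

The idea of the reduction is to place two grids like two hemispheres, so that each grid vertex has an antipode at distance about $k$. Elements become lines of the grids, and conflicts become antipodal pairs that are slightly too far apart.

Put
$$M=2|I|,\qquad D=M+2,\qquad \Lambda=2D+M,\qquad k=2\Lambda .$$
Number the elements of $I$, and also those of $J$, by $1,3,\dots,M-1$, so that the elements of each group are consecutive.

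We build two *sheets* $A$ and $B$. Each contains a *grid* with vertices $(x,y)$, $0\le x,y\le M$. For odd $y$, the vertices $(0,y),\dots,(M,y)$ form *wire* $y$. It represents element $y$ of $I$ in sheet $A$, and element $y$ of $J$ in sheet $B$. A vertex with two odd coordinates is a *centre*. The pair $(i,j)\in I\times J$ is represented by the centre $(j,i)$ of $A$ and the centre $(i,j)$ of $B$. A grid has the following edges:

- all horizontal edges, from $(x,y)$ to $(x+1,y)$;
- the vertical edges from $(x,y)$ to $(x,y+1)$ with $x$ even;
- for each centre $(x,y)$, the two diagonals from $(x-1,y)$ to $(x,y\pm1)$;
- for each centre $(x,y)$ that does not represent a conflict, the two edges from $(x,y)$ to $(x,y\pm1)$.

Each sheet also has four *ports* $\mathsf W,\mathsf E,\mathsf S,\mathsf N$, joined to its grid by chains of length $D$ called *tails*. The ports $\mathsf W$, $\mathsf S$ and $\mathsf N$ have a tail to every vertex of the sides $x=0$, $y=0$ and $y=M$, respectively. The port $\mathsf E$ has tails to $(M,0)$, to $(M,M)$, and to every $(M,y)$ with $y$ odd. The tails from $\mathsf E$ to the wires of one group $g$ share their first edge $\mathsf Eq_g$. Tails are otherwise internally disjoint.

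The sheets are joined by four chains of length $\Lambda$, called *stems*:
$$\mathsf W_A\mathsf N_B,\qquad \mathsf E_A\mathsf S_B,\qquad \mathsf N_A\mathsf W_B,\qquad \mathsf S_A\mathsf E_B .$$

Let $n_0$ be the number of vertices created so far, and let $w=\lceil n_0/\delta\rceil$. For each group $g$, add to its sheet $w$ *markers*, each adjacent to $q_g$ and $\mathsf E$. At each of the two ports $\mathsf N$, add $mw$ *sentinels*, each adjacent to the port and to its neighbour on the stem. Sentinels are counted as part of that stem.

The resulting graph $G$ has polynomial size, and its definition is symmetric in $A$ and $B$. It is also planar. Each unit square contains at most one diagonal, and groups are consecutive, so each sheet can be drawn with $\mathsf W,\mathsf S,\mathsf E,\mathsf N$ in this order on its outer face. The stems join this cyclic order to its reverse. Markers and sentinels can be drawn alongside existing edges.

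We make three observations.

1. *Within a sheet, the distances from $(x,y)$ to $\mathsf W,\mathsf E,\mathsf S,\mathsf N$ are at least $D+x$, $D+M-x$, $D+y$, $D+M-y$, respectively. Distinct ports are at least $2D$ apart, and opposite ports at least $\Lambda$ apart.*

   Indeed, a grid has diameter at most $2M$, whereas leaving it and returning takes at least $2D-2>2M$ edges. A shortest chain of the sheet therefore never does so. Each grid edge changes each coordinate by at most 1.

2. *The two centres representing a conflict are more than $k$ apart in $G$.*

   A chain of length at most $k$ between the sheets crosses exactly one stem. For the centres $(j,i)$ of $A$ and $(i,j)$ of $B$, the bounds of observation 1 for the two ends of any stem add up to $\Lambda$. One of these ends is a port $\mathsf S$ or $\mathsf N$. The bound for that port is not attained, since both centres have only horizontal edges.

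3. *A $k$-club containing a marker of a group $g$, and a sentinel at the port $\mathsf N$ of the other sheet, contains an entire wire of $g$.*

   Say the marker is in $A$, and take a shortest chain from it to the sentinel inside the club. This chain cannot cross two stems. If it leaves $A$ by $\mathsf E_A$, it must go from $\mathsf S_B$ to $\mathsf N_B$, and its length exceeds $2\Lambda$. If it leaves by $\mathsf S_A$ or $\mathsf N_A$, its length exceeds $2D+\Lambda+2D>k$. It therefore leaves by $\mathsf W_A$, which it must reach in at most $\Lambda$ edges.

   The marker is at distance $D$ from the vertices $(M,y)$ with $y\in g$, and farther from all other grid vertices. By observation 1, the chain enters the grid at such a vertex and then decreases $x$ at each of its next $M$ steps. From a vertex of a wire, the only edge that decreases $x$ is the horizontal one. The chain thus contains wire $y$.

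**Lemma 2.** *If a selection meets all groups, then deleting the centres on the unselected wires leaves a $k$-club.*

**Proof.** All vertices and chains in this proof are taken after the deletion. For a grid vertex $u=(x,y)$ and a port $P$ of its sheet, let the *excess* $\xi_P(u)$ be the amount by which their distance in the sheet exceeds the bound of observation 1. We first establish three facts about a single sheet.

(a) *If $u$ is not a centre, then $\xi_{\mathsf S}(u)=\xi_{\mathsf N}(u)=0$ and $\xi_{\mathsf W}(u),\xi_{\mathsf E}(u)\le1$. If $y$ is even, then $\xi_{\mathsf W}(u)=0$.*

To reach the side of $\mathsf S$ or $\mathsf N$, move vertically, starting with a diagonal step if $x$ is odd. If $y$ is even, reach the other two sides horizontally; on the side $x=M$, one vertical step leads to a tail. If $y$ is odd, then $x$ is even. In that case take a vertical step before heading for $\mathsf W$, and, unless $x=M$, a diagonal step before heading for $\mathsf E$.

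(b) *If $u$ is a centre, then $\xi_{\mathsf W}(u)=\xi_{\mathsf E}(u)=0$ and $\xi_{\mathsf S}(u),\xi_{\mathsf N}(u)\le1$. All four excesses vanish if $u$ does not represent a conflict.*

This follows from (a), since the wire of $u$ is intact.

Call the *arm* of a port its connected component in the sheet minus the grid.

(c) *Let $u$ lie in the arm of $P$, and let $P'\ne P$ be a port of the same sheet. Then $u$ is within $D-1$ of $P$. It also lies on a walk from $P$ to $P'$ of length at most $\Lambda+1$ if $\{P,P'\}=\{\mathsf W,\mathsf E\}$, and at most $\Lambda$ otherwise.*

The first assertion is clear. If $u$ is on a tail, follow that tail from $P$ to the grid. If $P'$ is opposite to $P$, continue as in (a). Otherwise follow the side of the grid to the corner shared with $P'$, and take its tail. If $u$ is a marker, a walk of length $D+1$ leads from $\mathsf E$ through $u$ to the end $(M,y)$ of a selected wire. From there, $\mathsf W$ is within $M+D$, and $\mathsf S$ and $\mathsf N$ are within $M-1+D$.

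By (a) and (b), a grid vertex is within $D+M+1$ of each port of its sheet. A selected wire joins $\mathsf W$ to $\mathsf E$ in $\Lambda$ edges. Together with (c), this shows that every vertex of a sheet is within $\Lambda$ of each of its ports. It is therefore within $k$ of every vertex of that sheet and of every vertex of a stem.

Two vertices of the same stem are within $\Lambda$ of each other. Two vertices of different stems lie on a closed walk through both stems of length at most $4\Lambda+1=2k+1$, so they are within $k$. Here a sentinel lengthens the walk by 1. When both vertices are sentinels, we use the fact that $\mathsf W$ and $\mathsf N$ are only $2D<\Lambda$ apart.

It remains to consider $u$ in $A$ and $v$ in $B$.

Suppose first that one of them is in an arm and the other in a grid. The stem at that arm gives a route of length at most $(D-1)+\Lambda+(D+M+1)=k$.

Suppose next that both are in arms. If the two arms belong to the same stem, that stem gives a route shorter than $k$. Otherwise, (c) places $u$ and $v$ on a closed walk through their two stems. Its length is at most $4\Lambda+1$, because the stems join $\{\mathsf W,\mathsf E\}$ in one sheet to $\{\mathsf N,\mathsf S\}$ in the other.

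Finally, let $u=(x,y)$ and $v=(x',y')$ be grid vertices. The routes through the four stems have lengths
$$\begin{aligned}
&k+(x-y')+\xi_{\mathsf W}(u)+\xi_{\mathsf N}(v), &&(1)\\
&k-(x-y')+\xi_{\mathsf E}(u)+\xi_{\mathsf S}(v), &&(2)\\
&k+(x'-y)+\xi_{\mathsf N}(u)+\xi_{\mathsf W}(v), &&(3)\\
&k-(x'-y)+\xi_{\mathsf S}(u)+\xi_{\mathsf E}(v). &&(4)
\end{aligned}$$
If only $u$ is a centre, the excesses in (1) and (2) vanish, and one of these two lengths is at most $k$. If only $v$ is a centre, the same applies to (3) and (4).

If both or neither are centres, the excesses add up to at most 1 in each line. Some length is then at most $k$, unless possibly $(x',y')=(y,x)$. In that case (1) equals $k$ if $y$ is even, and (3) equals $k$ if $x$ is even. If $x$ and $y$ are both odd, then $u$ and $v$ lie on selected wires. They do not represent a conflict, and all four lengths equal $k$. □

**Proposition 1.** *When $k$ is part of the input, it is NP-hard to approximate the MkCP on planar graphs within any constant factor smaller than $4/3$.*

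**Proof.** In the first case of Lemma 1, Lemma 2 gives a $k$-club containing all $4mw$ markers and sentinels.

In the second case, let $C$ be a $k$-club. If $C$ misses one of the two sets of sentinels, then $|C|\le3mw+n_0$. Otherwise, consider the wires entirely contained in $C$. They form a selection by observation 2. By observation 3, they meet every group that has a marker in $C$. One sheet therefore contributes at most $\delta mw$ markers. In either event,
$$|C|\le(3+\delta)mw+n_0\le(3+2\delta)mw .$$
Since $\delta$ can be arbitrarily small, the result follows. □

### 2.2. Trees with nine additional edges

In a tree, every maximal $k$-club is a ball around a vertex or the midpoint of an edge, so the MkCP is easy. We show that a constant number of additional edges makes it hard. Chaplick and Zeman [10] proved a related result for cliques in intersection graphs of arbitrary connected subgraphs of a subdivided fixed graph. Here only distances are available to encode an instance.

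Let $e_1=(1,0)$ and $e_2=(0,1)$. For $p\in\mathbb Z^2$, put $T(p)=\{p,p+e_1,p+e_2\}$. An edge with both ends in $T(p)$ has *base* $p$, and this base is unique. A graph with vertices in $\mathbb Z^2$ is *thin* if all its edges have bases and these bases are distinct. We use the well-known fact that subdividing an edge twice increases the stability number $\alpha$ by exactly 1.

**Lemma 3.** *Computing $\alpha$ is NP-hard for thin graphs whose coordinates are given in unary.*

**Proof.** Computing $\alpha$ is NP-hard for planar graphs of maximum degree 3 [17]. Such a graph can be drawn in polynomial time in a square lattice of polynomial size, with its edges represented by internally disjoint lattice chains [26]. Enlarge the drawing by a factor of 6, and regard every lattice point on it as a vertex.

A *detour* replaces the edge from $p$ to $p+e_1$ by two edges through $p+e_1-e_2$. The new edges have bases $p-e_2$ and $p+e_1-e_2$. A detour of a vertical edge is defined by exchanging $e_1$ and $e_2$.

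Two edges of the drawing share a base $p$ only if $p\in6\mathbb Z^2$ and they lead right and up from $p$. Since $p$ has degree at most 3, it then lacks a downward or a leftward edge. If it lacks a downward edge, apply a detour to its rightward edge. Otherwise apply one to its upward edge.

Next, consider each chain that represents an original edge and now has even length. Choose one of its segments of length 6 in the enlarged drawing, and apply a detour to the fourth edge of that segment, counted from the left or lower end.

None of the new bases lies on the enlarged drawing. Modulo 6, they are $(0,5),(1,5)$ or $(3,5),(4,5)$ for horizontal detours, and the transposed points for vertical detours. They are therefore all distinct. Each new vertex is one of these bases. The resulting graph is thin, and it arises by subdividing every original edge an even number of times. □

Let $F$ be a thin graph. Translate it so that its vertices and bases lie in $\{0,\dots,w-1\}^2$, with $w\ge2$. Put $\pi(x,y)=x+wy$ and $(c_1,c_2,c_3)=(0,1,w)$. We create *items* as follows:

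- each vertex $v$ of $F$ gives the item $(0,\pi(v))$;
- each end $v$ of an edge with base $p$ gives the item $(a,\pi(p))$, where $a\in\{1,2,3\}$ satisfies $\pi(v)=\pi(p)+c_a$.

For distinct $a,b\in\{1,2,3\}$, set $c_{ab}=0$ and $c_{0a}=-c_{a0}=c_a$. Let $H$ be the graph in which items $(a,x)$ and $(b,y)$ are adjacent when $a\ne b$ and $x-y=c_{ab}$. Because $F$ is thin, $H$ is $F$ with every edge subdivided twice.

Put $Z=w^2$, $L=48Z$ and $k=2L+4Z+1$. Take four chains $I_0,\dots,I_3$, each with vertices at positions $-L,\dots,L$. For each ordered pair $a\ne b$, join position $L$ of $I_a$ to position $-L$ of $I_b$ by a chain of length $4Z+c_{ab}$, called a *connector*. This gives a subdivision of $K_{4,4}$, with $n_0$ vertices, say. For each item $(a,x)$, attach a leaf at position $x$ of $I_a$. The resulting graph $G$ is connected and has $n+8$ edges. It has the following properties.

1. *For $a\ne b$ and $0\le x,y\le Z$, position $x$ of $I_a$ and position $y$ of $I_b$ are at distance $2L+4Z-|x-y-c_{ab}|$.*

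   The two routes that use one connector have lengths $2L+4Z\pm(x-y-c_{ab})$. Any other route has length at least $2(L-Z)+2\cdot3Z=2L+4Z$.

2. *Two leaves are more than $k$ apart if and only if their items are adjacent in $H$.*

   This follows from observation 1, since leaves on the same chain are within $Z+2$ of each other.

3. *All other pairs of vertices are within $k$.*

   Any two chains $I_a$ and $I_b$ lie on a common cycle of length $2(k-1)$. This settles the pairs that involve no interior vertex of a connector. The connectors form a connected subgraph with $48Z=L$ edges, and every vertex of $G$ is within $L+1$ of it. This settles the remaining pairs.

**Proposition 2.** *When $k$ is part of the input, the MkCP is NP-hard on graphs obtained from a tree by adding nine edges.*

**Proof.** Deleting leaves does not change the distances between the remaining vertices. Observations 2 and 3 therefore give
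$$\omega_k(G)=n_0+\alpha(H)=n_0+|E(F)|+\alpha(F),$$
and Lemma 3 applies. □

### 2.3. Graphs of maximum degree three

The last construction adapts the reduction of [6] for odd $k$. It will show that the results of Sections 4 and 5 need an excluded minor.

Let $G'$ be a graph with $N$ vertices, none isolated, and put $r=\lceil4\log_2N\rceil$. A *fan* is obtained from a complete binary tree of depth $r$ by retaining some of its root-to-leaf chains and prolonging each of them by $4r$ edges, up to a *tip*. Tips are at distance $5r$ from the root and at least $8r$ from each other.

Create a vertex $m_e$ for each edge $e$ of $G'$. For each vertex $i$ of $G'$, create a fan with root $t_i$ whose tips are the $m_e$ with $e$ incident to $i$. Create one more fan, with root $z$, having all the $m_e$ as tips. Finally, join each $t_i$ by a chain of length $9r$ to the root of a complete binary tree $T_i$ of depth $r$.

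The resulting graph $G$ has maximum degree 3 and polynomial size. Each $T_i$ has $W=2^{r+1}-1$ vertices. For large $N$, at most $W$ vertices lie outside these trees. A chain from $t_i$ to $t_j$ that does not use a vertex $m_{ij}$ passes through two tips, so its length is at least $18r$.

**Proposition 3.** *On graphs of maximum degree 3, with $k$ unrestricted:*

*(a) for every constant $\rho\ge1$, it is NP-hard to find a $(7k/6)$-club with at least $\omega_k(G)/\rho$ vertices;*

*(b) the ratio $\sigma_k(G)/\omega_k(G)$ is unbounded.*

**Proof.** (a) Take $k=30r$. Every fan vertex is within $10r$ of $z$, and every vertex is within $20r$ of $z$. If $i$ and $j$ are adjacent, then $t_i$ and $t_j$ are $10r$ apart. Hence the fans, together with the chains and trees attached to the vertices of a clique of $G'$, form a $k$-club. Thus $\omega_k(G)\ge W\omega_1(G')$.

If $i$ and $j$ are not adjacent, then $T_i$ and $T_j$ are at least $36r>7k/6$ apart. The trees met by a club as in (a) therefore give a clique of $G'$ of size at least $\omega_1(G')/\rho-1$. Approximating a maximum clique within a constant factor is NP-hard [3].

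(b) Take $G'=K_N$, omit the fan at $z$, replace each chain of length $9r$ by an edge, and let $k=12r+2$. The trees form a $k$-clique of size $NW$. A $k$-club meeting $T_i$ and $T_j$ must contain $m_{ij}$, which is at distance at least $13r>k$ from every other tree. Hence $\omega_k\le3W$. □

## 3. Algorithm

We now allow arbitrary positive edge lengths and any $k>0$. The algorithm has two parameters, $\varepsilon>0$ and $\tau\ge0$. Graphs with an excluded minor need only $\tau=0$, and positive values will cover larger classes.

Put $K=(1+\varepsilon)k+4\tau$. For $U\subseteq V$, let $U^+$ be the set of vertices within $\tau/2$ of $U$ in $G$. Thus $U^+=U$ when $\tau=0$. Every chain of $G$ of length at most $\tau$ with both ends in $U$ lies in $U^+$.

A node of the search tree is a pair $(U,R)$, where $U$ is the set of surviving vertices and $R\subseteq U$ is the set of vertices that we have decided to keep. The root is $(V,\emptyset)$. Each node is processed as follows.

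*Step 1 (reduction).* While some $v\in U$ satisfies $d_U(r,v)>k$ for some $r\in R$, delete $v$ from $U$. If a vertex of $R$ is deleted, close the node as a failure.

*Step 2 (stopping test).* If $d_{U^+}(u,v)\le K$ for all $u,v\in U$, record $U^+$ and close the node.

*Step 3 (branching).* Otherwise, choose $u\in U$ such that $d_{U^+}(u,v)>K$ for some $v\in U$. Create the nodes $(U\setminus\{u\},R)$ and $(U,R\cup\{u\})$.

The DROP rule chooses the vertex $u$ having the most such vertices $v$, but our analysis holds for any choice. By Step 1, the chosen vertex is not in $R$. Setting $\varepsilon=\tau=0$ would give the branching scheme of [6]. No stable set bound is computed here.

**Lemma 4.** *Every recorded set has diameter at most $K+\tau$, and every $k$-club is contained in a recorded set.*

**Proof.** Each vertex of $U^+$ is joined to $U$, inside $U^+$, by a chain of length at most $\tau/2$. This proves the first assertion.

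Given a $k$-club $C$, descend from the root, keeping the branching vertex exactly when it belongs to $C$. Branching preserves the inclusions $R\subseteq C\subseteq U$. So does Step 1, since $d_U(r,v)\le d_C(r,v)\le k$ for $r\in R$ and $v\in C$. The descent therefore ends at a node that records a superset of $C$. □

## 4. Size of the search tree

We show that only a bounded number of vertices can be kept along any branch.

A *$\tau$-fat $K_h$* in $G$ (see [18]) assigns a connected vertex set $B_s$ to each vertex $s$ of $K_h$, and a connected vertex set $B_{st}$ to each edge $st$. The set $B_{st}$ must meet $B_s$ and $B_t$. Every other pair of these sets must be more than $\tau$ apart in $G$.

Contracting each $B_s$, together with a shortest chain from $B_s$ to $B_t$ inside each $B_{st}$, turns a $0$-fat $K_h$ into a $K_h$ minor. With unit lengths and $\tau=1$, using only the chains for the edges of an $h$-vertex graph $H$ produces $H$ as an induced minor. Consequently, a graph with no $K_h$ minor has no $0$-fat $K_h$, and a unit-length graph with no induced minor $H$ has no $1$-fat $K_h$.

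**Lemma 5.** *For all $h\ge2$ and $\varepsilon>0$ there is an integer $f(h,\varepsilon)$ with the following property. Suppose that $G$ has no $\tau$-fat $K_h$. Let $U_1\supseteq\dots\supseteq U_m$ be vertex sets, and let $u_j,v_j\in U_j$ satisfy*
$$u_i\in U_j\ \text{ and }\ d_{U_j}(u_i,v_j)\le k\qquad(1\le i<j\le m),\tag{5}$$
$$d_{U_j^+}(u_j,v_j)>(1+\varepsilon)k+4\tau\qquad(1\le j\le m).\tag{6}$$
*Then $m<f(h,\varepsilon)$.*

**Proof.** Put $\delta=\varepsilon k/4$ and $q=\lfloor4/\varepsilon\rfloor$. For $i<j$, choose a chain $P_{ij}$ of length at most $k$ from $u_i$ to $v_j$ inside $U_j$. For $0\le a\le q$, let the *piece* $P^a_{ij}$ consist of the vertices whose distance from $u_i$ along $P_{ij}$ lies in $[a\delta,(a+1)\delta)$. The pieces cover $P_{ij}$, and each nonempty piece is a subchain of length less than $\delta$. Two vertex sets *touch* if $G$ contains a chain of length at most $\tau$ from one to the other. For $\tau=0$, this means that they intersect.

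Colour each quadruple $i_1<i_2<i_3<i_4$ by the answers, for all $a$ and $b$, to three questions:

- (I) Does $P^a_{i_1i_2}$ touch $P^b_{i_3i_4}$?
- (II) Does $P^a_{i_2i_3}$ touch $P^b_{i_1i_4}$?
- (III) Does $P^a_{i_1i_3}$ touch $P^b_{i_2i_4}$?

There are at most $2^{3(q+1)^2}$ colours. By Ramsey's theorem, there is an integer $f(h,\varepsilon)$ such that, if $m\ge f(h,\varepsilon)$, then some $2h^2$ indices have all their quadruples of the same colour. Suppose that this happens. Conditions (5) and (6) pass to subsequences, so we may renumber these indices $1,\dots,2h^2$.

We claim that all answers for the common colour are negative. If one of them is positive for some $a$ and $b$, then consecutive pieces touch in the corresponding sequence below.

| Question | Sequence | Quadruples used | $j$ |
|---|---|---|---|
| (I) | $P^a_{23},\ P^b_{45},\ P^a_{12}$ | 2345, 1245 | 2 |
| (II) | $P^a_{34},\ P^b_{15},\ P^a_{23}$ | 1345, 1235 | 3 |
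| (III) | $P^a_{35},\ P^b_{46},\ P^a_{15},\ P^b_{26},\ P^a_{13}$ | 3456, 1456, 1256, 1236 | 3 |

In each row, the first piece belongs to a chain starting at $u_j$, and the last piece belongs to a chain ending at $v_j$. Both have the same number $a$. Every chain in the row has second index at least $j$, so it lies in $U_j$. The connections of length at most $\tau$ between consecutive pieces therefore lie in $U_j^+$.

We can now walk from $u_j$ to $v_j$ inside $U_j^+$. Reaching any vertex of the first piece costs less than $(a+1)\delta$. We then use at most four connections and at most three intermediate pieces, at a cost of at most $4\tau+3\delta$. From any vertex of the last piece, $v_j$ is within $k-a\delta$. The total is less than $k+4\delta+4\tau$, contrary to (6). This proves the claim.

The three questions cover all ways of splitting four indices into two pairs. Hence two chains $P_{ij}$ and $P_{i'j'}$ with four distinct indices never touch.

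We finish with a subdivision argument of the kind used by Korhonen and Lokshtanov [21]. Replace every edge of $K_h$ by a chain of four edges. The resulting graph $F$ is bipartite, with at most $h^2$ vertices on each side. Label one side with distinct indices from $1,\dots,h^2$, and the other with distinct indices from $h^2+1,\dots,2h^2$. Represent a vertex $i$ of the first side by $u_i$, a vertex $j$ of the second side by $v_j$, and an edge $ij$ by $P_{ij}$.

For a vertex $s$ of $K_h$, let $B_s$ be the union of the chains representing the edges of $F$ at $s$. For an edge $st$, let $B_{st}$ be the union of the chains representing its two middle edges. These sets are connected, and $B_{st}$ meets $B_s$ and $B_t$. Any other two of these sets come from vertex-disjoint subgraphs of $F$, so they do not touch. We have obtained a $\tau$-fat $K_h$, a contradiction. □

**Proposition 4.** *Fix $h\ge2$ and $\varepsilon>0$. Let $G$ have positive edge lengths and no $K_h$ minor, and let $k>0$ be arbitrary. With $\tau=0$, the algorithm runs in polynomial time and lists at most $n^{f(h,\varepsilon)}$ sets of diameter at most $(1+\varepsilon)k$, such that every $k$-club of $G$ is contained in one of them.*

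*More generally, if $G$ has no $\tau$-fat $K_h$, the same holds for the algorithm with parameter $\tau$, with diameter at most $(1+\varepsilon)k+5\tau$.*

**Proof.** Consider a branch of the search tree. At the node where its $j$th decision to keep a vertex is made, let $U_j$ be the set $U$ after Step 1. Let $u_j$ be the branching vertex, and let $v_j\in U_j$ satisfy $d_{U_j^+}(u_j,v_j)>K$. The sets $U_j$ are nested, and (6) holds. At this node $R=\{u_1,\dots,u_{j-1}\}$, so Step 1 ensures (5). By Lemma 5, fewer than $f=f(h,\varepsilon)$ vertices are kept along the branch.

A branch contains at most $n$ decisions, since no vertex is chosen twice. It is determined by the positions of its decisions to keep. The number of terminal nodes is therefore at most $\sum_{i<f}\binom ni\le n^f$. The tree is binary, and each node requires at most $n+1$ computations of all shortest chain lengths. Lemma 4 completes the proof. □

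The algorithm does not need to know $h$. With unit lengths and $\tau=1$, it also applies to dense classes that exclude an induced minor, such as chordal graphs, disk graphs and string graphs (see [21]).

**Corollary 1.** *Fix $h$ and $\varepsilon>0$. On graphs with no $K_h$ minor and with positive integer edge lengths, the following can be found in polynomial time.*

*(a) Given $k$ and nonnegative vertex weights, a $(1+\varepsilon)k$-club at least as heavy as every $k$-club.*

*(b) Given a nonempty family $\mathcal F$ of vertex sets that is closed under taking supersets and has a polynomial-time membership test, a member of $\mathcal F$ whose diameter is at most $1+\varepsilon$ times the minimum.*

**Proof.** For (a), take the heaviest recorded set.

For (b), first test the single vertices. If none qualifies, the minimum diameter $k^*$ is an integer between 1 and the total edge length. Call a positive integer $k$ successful if some set recorded for $k$ belongs to $\mathcal F$, and call 0 unsuccessful. Every $k\ge k^*$ is successful. Bisection finds a successful $k$ for which $k-1$ is unsuccessful. Then $k\le k^*$, and the recorded member of $\mathcal F$ has diameter at most $(1+\varepsilon)k^*$. □

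Part (b) covers the problem of finding at least $t$ vertices that induce a subgraph of minimum diameter, which is NP-hard on planar graphs by Proposition 1. It also covers the formation of a team of minimum diameter having prescribed skills [23].

The exponent in Proposition 4 must depend on $\varepsilon$, even for planar graphs. Let $q$ be a positive integer, $k=2q$ and $\varepsilon<1/k$. Join two vertices $z$ and $z'$ by an edge of length $k$. For each $i=1,\dots,q$, join them also by $N$ chains $(z,x,y,z')$ with edge lengths $i$, $k+1-2i$ and $i$. Choosing one chain for each $i$ gives a $k$-club. However, the vertex $x$ of one chain is at distance $k+1$ from the vertex $y$ of any other chain with the same $i$. No $(1+\varepsilon)k$-club contains two of these $N^q$ clubs, although $n=2qN+2$.

## 5. Quality of the stable set bound

We return to unit lengths and integer $k\ge1$. For a point $c$ that is a vertex or the midpoint of an edge, let $B(c)$ be the set of vertices within $k/2$ of $c$. Each $B(c)$ is a $k$-club. Let $\beta\ge2$ be the largest size of such a set. It is computable in polynomial time.

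For even $k$, a constant bound on $\sigma_k/\beta$ in minor-free graphs already follows from known theorems on covering by balls [8,11]. For completeness, we derive an explicit bound for all $k$ by the sampling method of Clarkson and Shor [12]. A similar argument was recently applied to unit disk graphs [28].

**Proposition 5.** *If every simple minor of $G$ has at most $\lambda$ times as many edges as vertices, then*
$$\beta\le\omega_k(G)\le\sigma_k(G)\le2\mathrm e\lambda\beta+1 .$$
*In particular, $\sigma_k(G)\le17\beta$ when $G$ is planar.*

**Proof.** Only the last inequality of the display needs proof. Let $T$ be a $k$-clique, and sample each of its vertices independently with probability $p=1/\beta$. If the sample is nonempty, assign every vertex of $G$ to a nearest sampled vertex, breaking ties by a fixed order. The resulting cells are connected. Contracting them gives a minor, whose expected number of edges is at most $\lambda p|T|$.

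For distinct $u,v\in T$, fix a shortest chain between them, with midpoint $c$. With probability at least $p^2(1-p)^{\beta-2}\ge p^2/\mathrm e$, the sampled vertices of $B(c)$ are exactly $u$ and $v$. Suppose that this happens, and let $x$ be a vertex of the chain, say between $u$ and $c$. A sampled vertex at least as close to $x$ as $u$ is lies in $B(c)$, so it is $u$ or $v$. The whole chain therefore lies in the cells of $u$ and $v$, and these two cells are adjacent.

It follows that $\binom{|T|}2p^2/\mathrm e\le\lambda p|T|$, which is the required bound. For planar graphs, take $\lambda=3$ and use $\beta\ge2$. □

A class of graphs is *closed under topological minors* if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph.

**Proposition 6.** *Assume that P ≠ NP, and let $\mathcal C$ be a class closed under topological minors. For graphs of $\mathcal C$ with unit lengths and unrestricted $k$, the following are equivalent:*

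*(a) some $K_h$ is a minor of no graph of $\mathcal C$;*

*(b) for every fixed $\varepsilon>0$, a $(1+\varepsilon)k$-club with at least $\omega_k(G)$ vertices can be found in polynomial time;*

*(c) the MkCP can be approximated within a constant factor in polynomial time;*

*(d) the ratio $\sigma_k(G)/\omega_k(G)$ is bounded.*

**Proof.** Suppose that (a) holds. Corollary 1 gives (b). A simple graph with no $K_h$ minor has $O(h\sqrt{\log h})$ edges per vertex [22,27], so Proposition 5 gives (c) and (d).

If (a) fails, every graph is a minor of a member of $\mathcal C$. A minor of maximum degree at most 3 is also a topological minor [13]. Hence $\mathcal C$ contains all graphs of maximum degree 3, and Proposition 3 rules out (b), (c) and (d). □

## 6. Conclusion

When $k$ is part of the input, the MkCP is hard on planar graphs and on graphs that are almost trees. On every class with an excluded minor, however, any fixed relative tolerance on the diameter makes the search tree of [6] polynomial, with no loss in the size of the solution. On the same classes, the stable set bound is within a constant factor of the optimum.

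Our bound on the search tree is a theoretical one: its exponent is a Ramsey number, and we have carried out no computational tests. We do not know whether the guarantee of Corollary 1(a) can be achieved with an exponent independent of $\varepsilon$. The example of Section 4 shows that this cannot be done by listing supersets of all $k$-clubs. The best approximation ratio for planar graphs, which lies between $4/3$ and $17$ unless P = NP, also remains to be determined.
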